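# On Strong Quasiconvexity of Norms and Renorming of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nam and Sharkansky proved that a norm with modulus of convexity at least $\sigma\varepsilon^2/8$ is strongly quasiconvex on the unit ball with parameter $\sigma/2$, and that a quadratic modulus is necessary. This paper strengthens both implications. We first raise the parameter to $\sigma e^{-\sigma/3}$, assuming the bound on the modulus only as $\varepsilon\to0$. Next, we show that a bounded strongly quasiconvex function on any convex set can be replaced by a strongly convex one, at the cost of an absolute constant. We deduce that a Banach space admits a strongly quasiconvex function on a ball, with no regularity assumed, if and only if it has an equivalent norm with a quadratic modulus of convexity. We also remove reflexivity from the existence theorem for minima. Finally, counterexamples show that the constant $1/3$ is optimal and that the renorming theorem needs completeness.

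## 1. Introduction and Preliminaries

Strong convexity gives unique and stable minimizers, but in infinite dimensions it restricts the geometry of the underlying space. Polyak [15] introduced a weaker notion that keeps many of its benefits. It is natural to ask how much geometry this weaker notion requires.

**Definition 1.1.** Let $\Omega$ be a nonempty convex subset of a normed space $X$, and let $\sigma>0$. A function $f\colon\Omega\to\mathbb R$ is *$\sigma$-strongly quasiconvex* if
$$f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\frac\sigma2\lambda(1-\lambda)\|x-y\|^2$$
for all $x,y\in\Omega$ and $0<\lambda<1$. It is *$\sigma$-strongly convex* if this holds with $\lambda f(x)+(1-\lambda)f(y)$ in place of the maximum.

The theory is surveyed in [4]. Jovanović [9] showed that the Euclidean norm is strongly quasiconvex on bounded convex sets. For a general norm with closed unit ball $\mathbb B$, the relevant quantity is the modulus of convexity
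$$\delta(\varepsilon)=\inf\Big\{1-\Big\|\frac{x+y}2\Big\|\ \Big|\ x,y\in\mathbb B,\ \|x-y\|\ge\varepsilon\Big\}.$$
The main theorem of Nam and Sharkansky [12, Theorem 3.6] states that the condition
$$\delta(\varepsilon)\ge\frac\sigma8\varepsilon^2\quad\text{for all }\varepsilon\in[0,2]\tag{A}$$
makes the norm $\frac\sigma2$-strongly quasiconvex on $\mathbb B$. Conversely, a norm that is $\sigma$-strongly quasiconvex on $\mathbb B$ satisfies (A) [12, Theorem 3.3]. Long and Nam [11] later showed that a norm on $\mathbb R^n$ can be strongly quasiconvex only on bounded sets, and they studied distance functions.

Our first aim is to sharpen the sufficient condition. Let $\Gamma(\sigma)$ be the largest parameter that (A) guarantees on $\mathbb B$ in every space. We prove that
$$\Gamma(\sigma)\ge\sigma e^{-\sigma/3}\quad(0<\sigma\le1),\qquad \Gamma(\sigma)=\sigma-\frac{\sigma^2}3+O(\sigma^3)\quad(\sigma\to0).$$
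Thus the loss is much smaller than a factor of two, but it cannot be removed. We do not determine $\Gamma(\sigma)$ exactly for a fixed $\sigma$.

Our second aim is to extend the necessary condition from the norm to arbitrary functions. For convex functions, Borwein, Guirao, Hájek and Vanderwerff [2] showed that a Banach space carries a uniformly convex function bounded above by $\|\cdot\|^2$ exactly when it has an equivalent norm satisfying (A) for some $\sigma>0$. For quasiconvex functions, Grelier and Raja [5, Lemma 4.1] obtain uniform convexity at a fixed scale by exponentiation. That method leads to superreflexivity but loses the quadratic modulus. We retain the modulus, and we assume neither convexity, continuity nor boundedness of the function.

Section 2 proves the lower bound for $\Gamma$. Section 3 passes from strongly quasiconvex to strongly convex functions, and Section 4 derives the renorming theorem. Section 5 treats the existence of minima. Section 6 contains the counterexamples, including the upper bound for $\Gamma$.

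All normed spaces are real and have dimension at least two. A point $a$ belongs to the *core* of $\Omega$ if $\Omega-a$ is absorbing, which is the case for every interior point. A functional $x^*\in X^*$ *supports $\mathbb B$ at $x$* if $\|x^*\|=\|x\|=x^*(x)=1$.

## 2. The Parameter of Strong Quasiconvexity of a Norm

In this section, we estimate the parameter of the norm in terms of
$$\kappa(X)=\liminf_{\varepsilon\to0^+}\frac{8\delta(\varepsilon)}{\varepsilon^2}.$$
Nordlander's inequality $\delta(\varepsilon)\le1-\sqrt{1-\varepsilon^2/4}$ from [13] gives $\kappa(X)\le1$.

We use two lemmas. The first is the counterpart for norms of the first-order characterization of strong quasiconvexity; see [1] for differentiable functions.

**Lemma 2.1.** *Let $\gamma>0$. The norm is $\gamma$-strongly quasiconvex on $\mathbb B$ if and only if*
$$1-x^*(y)\ge\frac\gamma2\|x-y\|^2\quad\text{whenever }y\in\mathbb B\text{ and }x^*\text{ supports }\mathbb B\text{ at }x.\tag{1}$$
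*In that case, it is $\frac\gamma R$-strongly quasiconvex on $R\mathbb B$ for every $R>0$.*

*Proof.* Strong quasiconvexity gives
$$1-\lambda(1-x^*(y))\le\|(1-\lambda)x+\lambda y\|\le1-\frac\gamma2\lambda(1-\lambda)\|x-y\|^2.$$
Subtracting $1$, dividing by $\lambda$ and letting $\lambda\to0$ yields (1).

Conversely, let $x,y\in\mathbb B$ and $z=\lambda x+(1-\lambda)y$. Write $z=\|z\|u$ with $\|u\|=1$, and let $u^*$ support $\mathbb B$ at $u$. Then
$$\begin{aligned}1-\|z\|&=\lambda(1-u^*(x))+(1-\lambda)(1-u^*(y))\\&\ge\frac\gamma2\big(\lambda\|x-u\|^2+(1-\lambda)\|y-u\|^2\big)\ge\frac\gamma2\lambda(1-\lambda)\|x-y\|^2,\end{aligned}$$
because $\lambda\alpha^2+(1-\lambda)\beta^2\ge\lambda(1-\lambda)(\alpha+\beta)^2$. For distinct $x,y\in R\mathbb B$, apply this to $x/c$ and $y/c$, where $c=\max\{\|x\|,\|y\|\}\le R$. ∎

The second lemma establishes (1) through a differential inequality. Such inequalities were used in [6, 7] to estimate other invariants of norms with a quadratic modulus.

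**Lemma 2.2.** *If $0<\sigma<\kappa(X)$, then (1) holds with $\gamma=\sigma e^{-\sigma/3}$.*

*Proof.* By continuity, we may assume $\|y\|<1$. Put $r=\|y-x\|$, and choose $g\in X^*$ with $\|g\|=1$ and $g(y-x)=r$. Let $a=g(x)$ and $b=g(y)=a+r$, so that $-1\le a<b<1$. Define
$$W(t)=\sup\{x^*(u)\mid u\in\mathbb B,\ g(u)=t\},\qquad a\le t<1.$$
This function is finite and concave, and $W\le1=W(a)$. Hence it is continuous and nonincreasing. Also, $W(b)\ge x^*(y)$.

The function $Q=-W'_+$ is nonnegative, nondecreasing and right-continuous on $(a,1)$. Let $\nu$ be the finite positive measure on $[a,b]$ with $\nu([a,t])=Q(t)$ for $a<t\le b$, and put $P(t)=W(t)+tQ(t)$. Then
$$1-W(t)=\int_{[a,t]}(t-s)\,d\nu(s),\qquad P(t)=1+\int_{[a,t]}s\,d\nu(s).\tag{2}$$

We first show that
$$d\nu\ge\sigma P(t)\,dt.\tag{3}$$
Fix $t\in(a,b)$ at which $Q$ is differentiable. For small $h>0$ we have $\delta(2h)\ge\sigma h^2/2$. Put $\rho=1-\sigma h^2/2$. If $u_\pm\in\mathbb B$ and $g(u_\pm)=t\pm h$, then $\|u_+-u_-\|\ge2h$, so $(u_++u_-)/(2\rho)\in\mathbb B$. Taking suprema gives
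$$\frac{W(t+h)+W(t-h)}2\le\rho W(t/\rho).$$
The left side equals $W(t)-\frac12Q'(t)h^2+o(h^2)$, and the right side equals $W(t)-\frac\sigma2P(t)h^2+o(h^2)$. Thus $Q'\ge\sigma P$ almost everywhere. Since $d\nu\ge Q'(t)\,dt$, this proves (3).

Next, for $s\in[a,b]$, define
$$J(s)=\int_s^b(b-t)e^{\sigma(t^2-s^2)/2}\,dt,\qquad\varphi(s)=-J'(s)=b-s+\sigma sJ(s).$$
We have $\sigma\le1$, $b-s\le2$ and $|s|e^{(1-s^2)/2}\le1$. Therefore
$$\sigma|s|J(s)\le|s|e^{(1-s^2)/2}\frac{(b-s)^2}2\le b-s,$$
and so $\varphi\ge0$. By (3), (2) and Fubini's theorem,
$$\int\varphi\,d\nu\ge\sigma\int_a^b\varphi(t)P(t)\,dt=\sigma J(a)+\sigma\int sJ(s)\,d\nu(s).$$
Subtracting the last term from both sides gives
$$1-x^*(y)\ge1-W(b)=\int(b-s)\,d\nu(s)\ge\sigma J(a).$$

Finally, Jensen's inequality for the density $2(1-u)$ on $[0,1]$ shows that
$$J(a)=\frac{r^2}2\int_0^12(1-u)e^{\sigma(aru+r^2u^2/2)}\,du\ge\frac{r^2}2e^{\sigma(ar/3+r^2/12)}.$$
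Since $a\ge-1$, we have $ar/3+r^2/12\ge\frac1{12}(r-2)^2-\frac13\ge-\frac13$. This proves (1). ∎

The two lemmas give our first main result.

**Theorem 2.3.** *Let $X$ be a normed space with $\kappa(X)\ge\sigma>0$, which holds in particular under (A). Then the norm is strongly quasiconvex on every nonempty convex subset of $R\mathbb B$ with parameter $\sigma e^{-\sigma/3}/R$.*

*Proof.* Apply Lemma 2.2 to $\sigma'<\sigma$, let $\sigma'\to\sigma$ in (1), and use Lemma 2.1. ∎

**Remark 2.4.** Since $\sigma\le1$, we have $e^{-\sigma/3}>0.71$. The parameter therefore exceeds $\sigma/2$ on $\mathbb B$ in all cases. Together with [12, Theorem 3.3], the theorem places the best parameter of a given norm on $\mathbb B$ between $\kappa e^{-\kappa/3}$ and $\kappa$, where $\kappa=\kappa(X)$.

## 3. From Strong Quasiconvexity to Strong Convexity

In this section, $\Omega$ is any nonempty convex subset of a normed space. We work with a class of moduli that includes $ct^q$ for all $c>0$ and $q\ge2$.

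**Definition 3.1.** A continuous function $\psi\colon[0,\infty)\to[0,\infty)$ is *admissible* if $\psi(t)/t^2$ is positive and nondecreasing for $t>0$. A function $f\colon\Omega\to\mathbb R$ is *midpoint $\psi$-quasiconvex* if
$$f(x)+\psi(\|h\|)\le\max\{f(x+h),f(x-h)\}\quad\text{whenever }x\pm h\in\Omega.\tag{4}$$

An admissible $\psi$ is increasing, vanishes at $0$, and satisfies $\psi(\theta t)\le\theta^2\psi(t)$ for $0\le\theta\le1$. Every $\sigma$-strongly quasiconvex function satisfies (4) with $\psi(t)=\sigma t^2/2$.

Give $\{-1,1\}^n$ the uniform probability $\mathbb P$, and let $\mathcal F_k$ be generated by the first $k$ coordinates. A *tree* of height $n$ in $\Omega$ is an $\Omega$-valued martingale $(Y_k)_{k=0}^n$ for this filtration. Its *root* is $Y_0$, its *branches* are the points $\omega\in\{-1,1\}^n$, and its differences are $d_k=Y_k-Y_{k-1}$. A tree can always be lengthened by zero differences.

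The two successors of a value $x$ have the form $x\pm h$. If $f$ satisfies (4), we may choose at each step a successor at which $f$ is largest. This produces a branch $\omega$ with
$$f(Y_n(\omega))\ge f(Y_0)+\sum_{k=1}^n\psi(\|d_k(\omega)\|).\tag{5}$$

Inequality (5) controls only one branch, whereas convexity requires an average over all branches. The next lemma bridges this gap. We add a one-dimensional martingale to the tree so that the branch in (5) is forced into a prescribed event.

**Lemma 3.2.** *Let $f\colon\Omega\to[0,M]$ be midpoint $\psi$-quasiconvex, and let $c\in\Omega$ not be an extreme point. There is a vector $v\ne0$ such that, with $|x|_v=\operatorname{dist}(x,\mathbb Rv)$, every tree in $\Omega$ with root $c$ satisfies*
$$\mathbb P\Big(\sum_k\psi(|d_k|_v/4)>M\Big)<\frac12.$$

*Proof.* Translate so that $c=0$, and choose $h\ne0$ with $\pm h\in\Omega$. If $x\in\frac14\Omega$, then $x\pm\frac18h\in\frac38\Omega$. By (4),
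$$\sup_{\frac14\Omega}f+\psi(\|h\|/8)\le\sup_{\frac38\Omega}f.$$
Hence there is $v\in\frac38\Omega$ with
$$f(v)>\sup_{\frac14\Omega}f.\tag{6}$$
In particular, $v\ne0$.

Take a tree $(Y_k)$ with root $0$, and let $A$ be the event in the statement. Suppose that $\mathbb P(A)\ge\frac12$. Define
$$w_k=\frac{\mathbb P(A\mid\mathcal F_k)}{\mathbb P(A)}\in[0,2],\qquad Z_k=\frac14Y_k+w_kv.$$
Since $Z_k\in\frac14\Omega+\frac34\Omega=\Omega$, this is a tree in $\Omega$. Its root is $v$, and $\|Z_k-Z_{k-1}\|\ge|d_k|_v/4$. By (5), some branch $\omega$ satisfies
$$f(Z_n(\omega))\ge f(v)+\sum_k\psi(|d_k(\omega)|_v/4).$$
If $\omega\in A$, the right side exceeds $M$, which is impossible. If $\omega\notin A$, then $w_n(\omega)=0$, so $Z_n(\omega)\in\frac14\Omega$. This contradicts (6). ∎

We can now prove the main result of this section. The rest of the argument combines a classical stopping time of John–Nirenberg type with Pisier's method [14] of building convex functions from martingales.

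**Theorem 3.3.** *Let $f\colon\Omega\to[0,M]$ be midpoint $\psi$-quasiconvex. Then there is a convex function $F\colon\Omega\to[0,5M]$ such that*
$$F(x)+\psi(\|h\|/12)\le\frac{F(x+h)+F(x-h)}2\quad\text{whenever }x\pm h\in\Omega.\tag{7}$$
*In particular, if $f$ is $\sigma$-strongly quasiconvex, then there is a $\sigma$-strongly convex function from $\Omega$ to $[0,720M]$.*

*Proof.* We may assume that $R=\frac12\operatorname{diam}\Omega$ is positive. By (4), $R<\infty$ and $\psi(R)\le M$. Every tree in $\Omega$ has $\|d_k\|\le R$. For a tree of height $n$, put $S_k=\sum_{j\le k}\psi(\|d_j\|/12)$. We claim that
$$\mathbb P\big(S_n>\tfrac32M\big)\le\tfrac58.\tag{8}$$

If the root is an extreme point, the tree is constant and (8) is clear. Otherwise, take $v$ from Lemma 3.2, and choose $\ell\in X^*$ with $\|\ell\|=1$ and $\ell(v)=\|v\|$. Any $x\in X$ can be written as $x=tv+x'$ with $\|x'\|=|x|_v$. Then $\|tv\|=|\ell(x)-\ell(x')|$, so $\|x\|\le2|x|_v+|\ell(x)|$. Consequently,
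$$\psi(\|x\|/12)\le\psi(|x|_v/4)+\psi(|\ell(x)|/4).\tag{9}$$
The real martingale $\ell(Y_k)$ takes values in an interval of length at most $2R$. Therefore
$$\mathbb E\sum_k\psi(|\ell(d_k)|/4)\le\frac M{16R^2}\,\mathbb E\sum_k\ell(d_k)^2=\frac M{16R^2}\operatorname{Var}\ell(Y_n)\le\frac M{16}.$$
By Markov's inequality, $\sum_k\psi(|\ell(d_k)|/4)$ exceeds $M/2$ with probability at most $1/8$. Together with (9) and Lemma 3.2, this proves (8).

Let $U_n\le nM$ be the supremum of $\mathbb ES_n$ over all trees of height $n$ in $\Omega$. On the event in (8), let $T$ be the first index with $S_T>\frac32M$. Each summand is at most $M/144$, so $S_T\le\frac32M+\frac1{144}M$. Given the path up to time $T$, the remainder is a tree in $\Omega$ of height at most $n$. Hence the conditional mean of $S_n-S_T$ is at most $U_n$. It follows that
$$U_n\le\tfrac32M+\tfrac1{144}M+\tfrac58U_n,$$
and so $U_n\le5M$.

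Now let $U(x)\in[0,5M]$ be the supremum of $\mathbb ES_n$ over trees in $\Omega$ of all heights with root $x$. Joining trees with roots $x+h$ and $x-h$ gives
$$U(x)\ge\psi(\|h\|/12)+\frac{U(x+h)+U(x-h)}2.$$
Thus $F=5M-U$ satisfies (7).

It remains to pass from midpoints to all convex combinations. Suppose that $\varphi$ is bounded and midpoint convex on $[0,1]$, with $\varphi(0)=\varphi(1)=0$. Then $\varphi(\lambda)\le\frac12\varphi(2\lambda)$ for $\lambda\le\frac12$, and $\varphi(\lambda)\le\frac12\varphi(2\lambda-1)$ otherwise. Hence $\sup\varphi\le\frac12\sup\varphi$, which forces $\varphi\le0$. Applying this to
$$\varphi(\lambda)=F(\lambda x+(1-\lambda)y)-\lambda F(x)-(1-\lambda)F(y)$$
shows that $F$ is convex. When $\psi(t)=\sigma t^2/2$, inequality (7) shows that $144\varphi(\lambda)+\frac\sigma2\lambda(1-\lambda)\|x-y\|^2$ is also midpoint convex. It is therefore nonpositive, and $144F$ is $\sigma$-strongly convex. ∎

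**Remark 3.4.** On any convex set in any normed space, the infimal oscillations of $\sigma$-strongly quasiconvex and of $\sigma$-strongly convex functions thus agree within a factor of $720$. We have not optimized this constant.

## 4. Banach Spaces That Admit Strongly Quasiconvex Functions

In this section, we turn Theorem 3.3 into a renorming theorem. Write $\delta_N$ for the modulus of convexity of a norm $N$. The first lemma removes all regularity assumptions on the function.

**Lemma 4.1.** *Let $X$ be a Banach space, let $\Omega\subset X$ be convex with nonempty core, and let $f\colon\Omega\to\mathbb R$ be midpoint $\psi$-quasiconvex. Then some ball $\rho\mathbb B$, with $\rho>0$, carries a bounded midpoint $\psi$-quasiconvex function.*

*Proof.* Translate so that $0$ is in the core. On the absorbing set $\Omega_0=\Omega\cap(-\Omega)$, define
$$g(x)=\max\{f(x),f(-x)\}-f(0).$$
By (4), $g$ is nonnegative and midpoint $\psi$-quasiconvex. The sets $L_n=\{x\in\Omega_0\mid g(x)\le n\}$ are symmetric and stable under midpoints, and $X=\bigcup_{j,n\in\mathbb N}jL_n$. By Baire's theorem, some $\overline{L_n}$ contains a ball $a+\rho\mathbb B$. It also contains $-a+\rho\mathbb B$, and hence $\rho\mathbb B$.

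For $x\in\rho\mathbb B$, put
$$\bar g(x)=\inf\Big\{\liminf_{j\to\infty}g(x_j)\ \Big|\ x_j\in\Omega_0,\ x_j\to x\Big\}\in[0,n].$$
Given $x\pm h\in\rho\mathbb B$, choose $x_j^\pm\to x\pm h$ in $\Omega_0$ with $g(x_j^\pm)\to\bar g(x\pm h)$. Apply (4) for $g$ to the pairs $x_j^\pm$ and pass to the limit. This gives (4) for $\bar g$. ∎

The second lemma obtains the norm, in the usual way, as the Minkowski function of a sublevel set.

**Lemma 4.2.** *If $f\colon\mathbb B\to[0,M]$ is midpoint $\psi$-quasiconvex, then there is a norm $N$ on $X$ with*
$$2\|x\|\le N(x)\le4\|x\|\qquad\text{and}\qquad\delta_N(\varepsilon)\ge\frac{\psi(\varepsilon/96)}{15M}\quad(0\le\varepsilon\le2).$$

*Proof.* Take $F$ from Theorem 3.3 and define
$$H(x)=\|x\|+\frac1{5M}\Big(\frac{F(x)+F(-x)}2-F(0)\Big),\qquad x\in\mathbb B.$$
The second summand is even and convex, takes values in $[0,1]$, and vanishes at $0$. Hence $\|x\|\le H(x)\le2\|x\|$. The set $D=\{x\in\mathbb B\mid H(x)\le\frac12\}$ is therefore convex and symmetric, with $\frac14\mathbb B\subset D\subset\frac12\mathbb B$. It is closed because the bounded convex function $H$ is continuous on the open unit ball. Let $N$ be the norm with unit ball $D$.

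Let $x,y\in D$ satisfy $N(x-y)\ge\varepsilon$, and put $z=(x+y)/2$. Since $\|x-y\|/2\ge\varepsilon/8$, inequality (7) gives
$$H(z)\le\tfrac12-\beta,\qquad\text{where }\beta=\frac{\psi(\varepsilon/96)}{5M}.$$
In particular, $\beta\le\frac12$. As $2z\in\mathbb B$, convexity yields
$$H\big((1+\tfrac\beta2)z\big)\le(1-\tfrac\beta2)H(z)+\tfrac\beta2H(2z)\le H(z)+\beta\le\tfrac12.$$
Thus $N(z)\le(1+\beta/2)^{-1}\le1-\beta/3$. ∎

This leads to our second main result. For $c>0$, write $\psi_c(t)=\psi(ct)$, which is again admissible.

**Theorem 4.3.** *Let $X$ be a Banach space, and let $\psi$ be admissible. The following are equivalent.*

*(a) For some $c>0$, there is a real-valued midpoint $\psi_c$-quasiconvex function on a convex set with nonempty core.*

*(b) For some $c,C>0$, every tree in $\mathbb B$ has at least one branch $\omega$ with $\sum_k\psi_c(\|d_k(\omega)\|)\le C$.*

*(c) For some $c>0$, there is an equivalent norm $N$ with $\delta_N\ge\psi_c$ on $[0,2]$.*

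*Proof.* (a)$\Rightarrow$(b). Take the bounded function on $\rho\mathbb B$ from Lemma 4.1, and apply (5) to the tree $(\rho Y_k)$.

(b)$\Rightarrow$(c). For $x\in\mathbb B$, let $u(x)\in[0,C]$ be the supremum of $\min_\omega\sum_k\psi_c(\|d_k(\omega)\|)$ over all trees in $\mathbb B$ with root $x$. This is a weighted form of the functions built from trees in [5]. Joining two trees gives
$$u(x)\ge\psi_c(\|h\|)+\min\{u(x+h),u(x-h)\}.$$
Hence $C-u$ is midpoint $\psi_c$-quasiconvex, and Lemma 4.2 applies. The constant factor in its conclusion is absorbed by using $\psi(\theta t)\le\theta^2\psi(t)$.

(c)$\Rightarrow$(a). Let $x\pm h$ lie in the unit ball of $N$, with $h\neq0$, and put $m=\max\{N(x+h),N(x-h)\}\in(0,1]$. Then
$$N(x)\le m-m\,\psi_c\big(2N(h)/m\big)\le m-\psi_c(2N(h)).$$
Since $N$ is equivalent to $\|\cdot\|$, the function $N$ on its unit ball satisfies (a). ∎

The quadratic case extends the characterization in [12] from the norm to all functions.

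**Corollary 4.4.** *For a Banach space $X$, the following are equivalent.*

*(a) Some convex subset of $X$ with nonempty core carries a real-valued strongly quasiconvex function.*

*(b) Some equivalent norm satisfies (A) with a constant $\sigma>0$.*

*(c) Some equivalent norm is strongly quasiconvex on every nonempty bounded convex set.*

*Proof.* Theorem 4.3 with $\psi(t)=t^2$ gives (a)$\Rightarrow$(b). Theorem 2.3 gives (b)$\Rightarrow$(c), since using an equivalent norm in Definition 1.1 changes only the parameter. The implication (c)$\Rightarrow$(a) is immediate. ∎

**Example 4.5.** Let $2<p<\infty$. By [12, Example 3.8], the norm of $L^p([0,1])$ is not strongly quasiconvex on the unit ball. In fact, no real-valued function is strongly quasiconvex on any ball of $L^p([0,1])$ or $\ell^p$. For disjointly supported unit vectors $e_j$, the tree $Y_k=n^{-1/p}\sum_{j\le k}\omega_je_j$ lies in $\mathbb B$. It has $\sum_k\|d_k\|^2=n^{1-2/p}$ on every branch, so Theorem 4.3(b) fails for $\psi(t)=t^2$.

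**Remark 4.6.** Trees of the form $\sum_j\omega_jh_j$, with fixed vectors $h_j$, would not suffice to prove Corollary 4.4. They yield only the Orlicz property $\sum_j\|h_j\|^2\le C\max_\omega\|\sum_j\omega_jh_j\|^2$. Talagrand [16] showed that this property does not even imply cotype 2.

## 5. Existence of a Minimum without Reflexivity

Lower semicontinuous strongly quasiconvex functions are known to attain their minimum in Euclidean spaces [10], reflexive Banach spaces [12, Theorem 5.1] and Hadamard spaces [3]. By Corollary 4.4, reflexivity of a Banach space is automatic when the domain has nonempty core. In this section, we show that it is unnecessary for every closed convex domain.

We use the following theorem of James [8]. If a bounded closed convex subset of a Banach space is not weakly compact, then it contains a sequence $(x_j)$ such that, for some $\theta>0$,
$$\operatorname{dist}\big(\operatorname{conv}\{x_j\mid j\le n\},\operatorname{conv}\{x_j\mid j>n\}\big)\ge\theta\quad\text{for all }n.\tag{10}$$

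**Theorem 5.1.** *Let $K$ be a nonempty closed convex subset of a Banach space, and let $f\colon K\to\mathbb R$ be lower semicontinuous and $\sigma$-strongly quasiconvex. Then the sublevel sets of $f$ are weakly compact, and $f$ has exactly one minimizer.*

*Proof.* Let $L=\{x\in K\mid f(x)\le\alpha\}$ be nonempty, and fix $a\in L$. The set $L$ is closed and convex. Choose $\eta>0$ so that $f>f(a)-1$ on $K\cap(a+\eta\mathbb B)$. If $y\in L$ and $r=\|y-a\|>\eta$, then
$$f(a)-1<f\Big(a+\frac\eta r(y-a)\Big)\le\alpha-\frac\sigma2\eta(r-\eta).$$
Hence $L$ is bounded.

Suppose that $L$ is not weakly compact, and take a sequence in $L$ satisfying (10). After contracting it toward $a$ and decreasing $\theta$, we may assume that it lies in $L\cap(a+\eta\mathbb B)$. By induction on $k$, the value of $f$ at the mean of any $2^k$ consecutive terms is at most $\alpha-k\sigma\theta^2/8$. For large $k$, this contradicts the choice of $\eta$.

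The nonempty sublevel sets thus form a nested family of weakly compact sets. Any point of their intersection is a minimizer. Two distinct minimizers would give a smaller value at their midpoint. ∎

## 6. Counterexamples on the Sharpness of the Results

### 6.1. The Constant 1/3 Is Optimal

**Proposition 6.1.** *For every sufficiently small $\sigma>0$, there is a norm on $\mathbb R^2$ that satisfies (A) and whose best parameter of strong quasiconvexity on the unit ball is at most $\sigma-\sigma^2/3+O(\sigma^3)$.*

*Proof.* Write $\sigma=\tau e^{-2\tau^2}$ with $0<\tau\le\frac1{10}$. For $|t|\le1$, put
$$P(t)=e^{\tau(t^2-1)/2},\qquad W(t)=1-\tau\int_{-1}^t(t-s)P(s)\,ds.$$
Then $P$ is convex, $0<P\le1$, and
$$W''=-\tau P,\qquad W-tW'=P,\qquad1-2\tau\le W\le1,\qquad|W'|\le2\tau.$$
Take the norm whose unit ball is
$$\mathbb B=\{(t,w)\mid t^2+2\tau w^2\le1,\ -W(-t)\le w\le W(t)\}.$$
This set lies in $[-1,1]^2$ and contains $(1-2\tau)[-1,1]^2$. Hence
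$$t^2\le\|(t,w)\|^2\le2\max\{t^2,w^2\}.\tag{11}$$

*Verification of (A).* Let $(m,w)\pm(l,k)\in\mathbb B$, and put $r=\|(l,k)\|\le1$ and $\rho=1-\sigma r^2/2$. We must show that $(m,w)/\rho\in\mathbb B$. Averaging the two quadratic constraints and using (11) gives
$$m^2+2\tau w^2\le1-l^2-2\tau k^2\le1-\tau r^2\le\rho^2.$$
In particular, $|m|\le\rho$. By symmetry, it remains to prove $w\le\rho W(m/\rho)$.

Put $k_0=\frac12(W(m+l)-W(m-l))$ and $E=|k-k_0|$. The inequalities $w\pm k\le W(m\pm l)$, Taylor's formula and the convexity of $P$ give
$$w\le\frac{W(m+l)+W(m-l)}2-E\le W(m)-\frac\tau2l^2P(m)-E.\tag{12}$$
Since $|k_0|\le2\tau|l|$, the definition of $\mathbb B$ shows that $\|(l,k_0)\|^2\le(1+8\tau^3)l^2$. Also, $r\le\|(l,k_0)\|+2E$ and $r\le1$. Therefore
$$r^2\le(1+8\tau^3)l^2+4E\le e^{\tau^2}l^2+4E.$$

The derivative of $s\mapsto sW(m/s)$ is $P(m/s)$. For $s\in[\rho,1]$, we have $|m/s-m|\le1-\rho\le\tau/2$. Since $|(\log P)'|\le\tau$, it follows that $P(m/s)\le e^{\tau^2/2}P(m)$. Hence
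$$W(m)-\rho W(m/\rho)\le\frac\sigma2\big(e^{\tau^2}l^2+4E\big)e^{\tau^2/2}P(m)\le\frac\tau2l^2P(m)+E.$$
Combining this with (12) proves (A).

*Upper bound for the parameter.* Let $b=\sqrt{1-2\tau}$. The points $x=(-b,W(-b))$ and $y=(b,W(b))$ lie in $\mathbb B$, and $\|x-y\|\ge2b$ by (11). By the concavity of $W$ and the identity $W-tW'=P$, the functional
$$x^*(t,w)=\frac{w-W'(-b)t}{P(b)}$$
supports $\mathbb B$ at $x$. Taylor's formula and the evenness of $P$ give
$$1-x^*(y)=\frac\tau{P(b)}\int_{-b}^b(b-t)P(t)\,dt=2\tau b^2\int_0^1e^{-\tau b^2(1-u^2)/2}\,du.$$
By Lemma 2.1, every parameter $\gamma$ of strong quasiconvexity on $\mathbb B$ satisfies
$$\gamma\le\tau\int_0^1e^{-\tau b^2(1-u^2)/2}\,du=\tau-\frac{\tau^2}3+O(\tau^3).$$
Since $\tau=\sigma+O(\sigma^3)$, the result follows. ∎

Theorem 2.3 and Proposition 6.1 give $\Gamma(\sigma)=\sigma-\sigma^2/3+O(\sigma^3)$. In particular, the factor $e^{-\sigma/3}$ cannot be replaced by $e^{-c\sigma}$ for any $c<1/3$.

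### 6.2. Completeness and a Nonempty Core Are Needed

**Example 6.2.** For $x\in\ell^1$, let $f(x)=\sum_{n\ge1}2^nx_n^2$. The Cauchy–Schwarz inequality gives $\|x\|_1^2\le f(x)$. Since $f$ is a quadratic form, it is $2$-strongly convex with respect to $\|\cdot\|_1$ on the subspace where it is finite.

Thus $f$ is strongly quasiconvex on the incomplete space of finitely supported sequences with the $\ell^1$ norm. It is also strongly quasiconvex on the closed convex set $K=\{x\in\ell^1\mid f(x)\le1\}$, which has dense linear span but empty core. However, $\ell^1$ is not reflexive, so neither it nor any dense subspace has an equivalent uniformly convex norm. Both hypotheses are therefore needed in Corollary 4.4.
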